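# Min-Time Escape of a Dubins Car from a Convex Polygon in an Adversarial Wind

Claude

*Autonomous unpublished manuscript*

*Abstract*—A turn-constrained vehicle tries to leave a convex polygon while an opponent controls a wind of at most $\mu<1$ times the vehicle's speed. Without wind, it is optimal to solve for each edge and take the best. This rule is shown to fail for every $\mu>0$ once the polygon is scaled large enough. First, the value of the game is characterized at every state of every bounded convex region. Next, it is given by explicit integrals, up to an exponentially small error, at states far from the boundary where two edges are much nearer than the rest; some rearward headings are excluded when these edges form a sharp angle. Last, turn reversals are counted. In every convex polygon, a vehicle that starts near a vertex and heads at it along the bisector needs no reversal if $\mu\le1/2$. If $\mu>1/2$, no strategy with a bounded number of reversals is optimal there.

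## I. INTRODUCTION

A vehicle that must leave a dangerous or observed area can seldom rely on that area standing still. Here a vehicle with a minimum turn radius starts inside a convex polygon, and an opponent delays its exit by choosing a wind of bounded speed. Equivalently, the air is calm and the opponent translates the polygon, which may be the sensor footprint of a slower, agile pursuer. The ratio of the opponent's speed to the vehicle's is $\mu\in(0,1)$.

Dubins showed that shortest paths of bounded curvature have at most three pieces [2], and Molloy and Shames solved the escape from a disc [3]. Weintraub, Von Moll, Casbeer, Manyam, Pachter, and Taylor solved the escape from a convex polygon [1]. Their solution rests on two facts: the edges can be treated one at a time, and the best path has a single turn. This work determines what happens to these facts when there is an opponent.

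Paths in a known, steady wind were studied in [4], [5]. Opponents appear in the homicidal chauffeur game [6], [7] and in surveillance games with circular or conic sensors [8], [9]. The closest work is that of Braun, Molloy, and Shames [10], continued in [11], which solves the present game for a disc. There, rotational symmetry leaves two states and the vehicle turns away from the center. Their solution changes structure at $\mu=1/2$. That threshold is therefore theirs, and the two values in Theorem 4 below may be viewed as counterparts for a disc of radius zero. A polygon has no such symmetry, and its edges compete.

The methods also have precedents. Festa and Vinter gave criteria for a game to decompose over a union of targets, and an example where it does not [12]. Convex duality for games goes back to Hopf [13] and Pontryagin [14]. Largest convex subsolutions occur in Cardaliaguet's work on incomplete information [15]. Following an auxiliary motion is a device of Krasovskii and Subbotin [16].

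Four results are obtained:

1) The value at every state of every bounded convex region is characterized by one convex problem in the costate and heading (Theorem 1).
2) Far from the boundary, where only two edges compete, an explicit value and feedback law are found. They are optimal up to an exponentially small error, under the heading condition (16) (Theorem 2).
3) The edge-by-edge rule is shown to be suboptimal for every $\mu>0$ in every sufficiently enlarged polygon, even if it is rerun continuously (Corollary 1).
4) States at which no bounded number of turn reversals suffices are identified. They occur near every vertex if $\mu>1/2$. In the two-edge setting they occur if $\mu>1/(1+\cos\delta)$, where $2\delta$ is the angle between the normals. Each threshold is sharp in its setting (Theorems 3 and 4).

Section II poses the game and treats general convex regions. Section III constructs the two-edge solution, and Section IV verifies it inside a polygon and states the algorithm. Section V counts reversals, and Section VI concludes.

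## II. MIN-TIME ESCAPE FROM A CONVEX REGION

Units are chosen so that the speed and the minimum turn radius are one. Write
$$e(\theta)=(\cos\theta,\sin\theta),\qquad \Gamma(\alpha)=1-\cos\alpha,\qquad \psi(\alpha)=\alpha-\sin\alpha .$$
The position $p$ and heading $\theta$ obey
$$\dot p=e(\theta)+w,\qquad \dot\theta=u,\qquad |u|\le1,\quad |w|\le\mu. \tag{1}$$

Let $K$ be bounded, open, and convex, and let $t_f$ be the first time at which $p\notin K$. A *wind strategy* is a nonanticipative map from measurable controls to measurable wind signals. The value is the upper value of Elliott and Kalton [17],
$$V(p,\theta)=\sup_{\text{wind strategies}}\ \inf_u\ t_f. \tag{2}$$
Driving straight shows that $V\le\operatorname{diam}K/(1-\mu)$. A *sampled feedback* holds $u$ constant on steps of length $\Delta$. Any escape time that such feedbacks guarantee against all wind signals, as $\Delta\to0$, is an upper bound for $V$.

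**Lemma 1**. Suppose the wind picks a constant vector for each step after seeing the control on that whole step, and let $\hat p$ be the resulting path. Then a nonanticipative strategy keeps $|p-\hat p|\le\mu\Delta$. Moreover, if $G$ is convex and continuous on a convex set $C\subset\mathbb R^2$, then
$$\max_{|w|\le\mu}\ \inf_{\lambda\in C}\,[G(\lambda)-\Delta\,\lambda\cdot w]=\inf_{\lambda\in C}\,[G(\lambda)+\mu\Delta|\lambda|]. \tag{3}$$

*Proof*: Play the same wind signal one step late, with no wind on the first step. The two paths differ by an integral of that signal over a time of at most $\Delta$. Identity (3) is the minimax theorem for a continuous concave-convex function with one compact convex factor [18]. ∎

Let $h(\lambda)=\sup_{p\in K}\lambda\cdot p$. For any fixed $\lambda\in\mathbb R^2$, every trajectory satisfies
$$\frac{d}{dt}(t-\lambda\cdot p)\le c(\lambda,\theta):=1+\mu|\lambda|-\lambda\cdot e(\theta). \tag{4}$$
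Put $c^+=\max(c,0)$. A function $L(\lambda,\theta)$ on $\mathbb R^2\times S^1$ is called *admissible* if:

- (a) $L$ is convex in $\lambda$, and $L-h$ is nonnegative and bounded;
- (b) $L=h$ wherever $c\le0$;
- (c) $|L(\lambda,\theta_2)-L(\lambda,\theta_1)|\le\int_{\theta_1}^{\theta_2}c^+(\lambda,\theta)\,d\theta$ for $\theta_1\le\theta_2$.

**Theorem 1**. There is a largest admissible function $L^*$, and for all $p\in K$ and all $\theta$,
$$V(p,\theta)=\min_{\lambda}\,[L^*(\lambda,\theta)-\lambda\cdot p]. \tag{5}$$

*Proof*: Define $L^*(\lambda,\theta)=\sup_{p\in K}[V(p,\theta)+\lambda\cdot p]$. Property (a) and the inequality "$\le$" in (5) are immediate. If $c(\lambda,\theta)\le0$, driving straight gives $t_f+\lambda\cdot p\le h(\lambda)$ by (4). This proves (b).

For (c), fix a wind strategy and turn at full rate from $\theta$ to $\theta'$. Let $I$ be the integral of $c^+$ over the turn. If the vehicle escapes during the turn, then $t_f+\lambda\cdot p\le h(\lambda)+I$. Otherwise it reaches a state $(p',\theta')$, from which the rest of the strategy is again a strategy. Then
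$$\inf_u t_f+\lambda\cdot p\le V(p',\theta')+\lambda\cdot p'+I.$$
In both cases the right side is at most $L^*(\lambda,\theta')+I$. This proves (c).

Now let $L$ be any admissible function and put $W(p,\theta)=\inf_\lambda[L(\lambda,\theta)-\lambda\cdot p]$. By (a), the infimum is attained and nonnegative on $K$, and $W=-\infty$ outside $\overline K$. It will be shown that $V\ge W$ on $K$.

Suppose $W(p,\theta)\ge\tau\ge\Delta$, and fix a control on $[0,\Delta]$. By (3), the best constant wind makes the new value of $W$ equal to the infimum over $\lambda$ of
$$L(\lambda,\theta(\Delta))-\lambda\cdot p+\int_0^\Delta\big(c(\lambda,\theta(t))-1\big)\,dt. \tag{6}$$
If $c(\lambda,\theta(t))\ge0$ throughout the step, then (6) is at least $\tau-\Delta$ by (c).

Otherwise write $\lambda=q\lambda'$, where $q=\max_t[1-c(\lambda,\theta(t))]>1$. Then $c(\lambda',\theta(t))$ is nonnegative and vanishes at some time. By (b) and (c), $L(\lambda',\theta)\le h(\lambda')+\int_0^\Delta c(\lambda',\theta(t))\,dt$. Since $L\ge h$, and since $h$ and $c-1$ are positively homogeneous, (6) is at least
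$$q\,[L(\lambda',\theta)-\lambda'\cdot p-\Delta]\ge\tau-\Delta .$$

Thus the auxiliary path of Lemma 1 can be kept in $\overline K$ at every sample time up to $W(p,\theta)$. Place the origin at the initial position, and apply this to the region $(1-\varepsilon)K$ and its admissible function $(1-\varepsilon)L$. For small $\Delta$ the true path stays in $K$. Hence $V\ge(1-\varepsilon)W$, and so $V\ge W$.

Taking $L=L^*$ proves (5). For general $L$, Fenchel duality gives $L=\sup_{p\in K}[W+\lambda\cdot p]\le L^*$. ∎

*Remark*. Conditions (b) and (c) involve one costate at a time and describe turning toward a fixed line, as in [1]. All interaction between edges is contained in (a).

## III. GEOMETRIC CONSTRUCTION

Let $K$ be a convex polygon, and let $d_j$ be the distance from $p$ to the line of edge $j$. Fix two edges, not necessarily adjacent. Choose axes so that their outward normals are $n_1=e(-\delta)$ and $n_2=e(\delta)$, with $0<\delta\le\pi/2$.

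One turn can serve both edges, whereas the wind cannot blow directly against both. The vehicle may therefore gain by postponing its choice. To measure this gain, the edges are mixed with a weight $a\in[0,1]$:
$$\begin{aligned}\lambda_a&=(1-a)n_1+an_2,\qquad D(a)=(1-a)d_1+ad_2,\\ r(a,\theta)&=1-\mu+\mu|\lambda_a|-\lambda_a\cdot e(\theta)\ \ge0.\end{aligned}\tag{7}$$
Along every trajectory,
$$\dot D(a)\le r(a,\theta)-(1-\mu). \tag{8}$$

The wind $-\mu e(\beta)$, with $|\beta|\le\delta$, corresponds to the affine function of $a$
$$r_\beta(a,\theta)=1-\mu+\mu\lambda_a\cdot e(\beta)-\lambda_a\cdot e(\theta)\le r(a,\theta). \tag{9}$$
Its end values are
$$r_\beta(0,\theta)=\Gamma(\delta+\theta)-\mu\Gamma(\delta+\beta),\qquad r_\beta(1,\theta)=\Gamma(\delta-\theta)-\mu\Gamma(\delta-\beta).$$
For $|\beta|<\delta$, equality holds in (9) at exactly one weight $a(\beta)$. It also holds at $a(-\delta):=0$ and $a(\delta):=1$. The function $a(\beta)$ is nondecreasing.

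### A. Wind Directions

Put $\mu_\delta=1/(1+\cos\delta)$. Define $b(\theta)\in[-\delta,\delta]$, where it exists, and the vector $z(\theta)$, for $\delta<\pi/2$, by
$$\mu\Gamma(\delta+b)=2\Gamma(\delta+\theta),\qquad z=e(\theta)-\frac{1-\mu}{\cos\delta}\,e(0). \tag{10}$$
The wind answers a left turn with $-\mu e(\beta_+)$ and a right turn with $-\mu e(\beta_-)$, where
$$(\beta_-,\beta_+)=\begin{cases}(-\delta,\ b(\theta)),&-\delta\le\theta\le-\theta^*,\\ (-\delta,\ \delta),&|\theta|\le\theta^*,\ \mu\le\mu_\delta,\\ \arg z\mp\arccos(|z|/\mu),&|\theta|\le\theta^*,\ \mu>\mu_\delta,\\ (-b(-\theta),\ \delta),&\theta^*\le\theta\le\delta.\end{cases}\tag{11}$$
In the third case, $\mu e(\beta_\pm)$ are the ends of the chord with midpoint $z$ in the circle of radius $\mu$.

**Lemma 2**. There is $\theta^*\in[0,\delta)$ for which (11) defines continuous nondecreasing functions with $-\delta\le\beta_-\le\theta\le\beta_+\le\delta$ and
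$$\begin{aligned}2\Gamma(\delta+\theta)&\ge\mu[\Gamma(\delta+\beta_+)+\Gamma(\delta+\beta_-)],&&\text{with equality if }\beta_+<\delta,\\ 2\Gamma(\delta-\theta)&\ge\mu[\Gamma(\delta-\beta_+)+\Gamma(\delta-\beta_-)],&&\text{with equality if }\beta_->-\delta.\end{aligned}\tag{12}$$
If $\mu>\mu_\delta$, then $\theta^*>0$. In that case, for $|\theta|<\theta^*$, the functions are smooth, $-\delta<\beta_-<\beta_+<\delta$, and $\beta_\pm'>0$.

*Proof*: The function $b$ increases from $-\delta$ to $\delta$ on $[-\delta,\theta_1]$, where $2\Gamma(\delta+\theta_1)=\mu\Gamma(2\delta)$, and $b\ge\theta$. The pair $(-\delta,b)$ gives equality in the first line of (12). The slack $S$ in the second line satisfies
$$S'=-\frac{2\sin2\delta\,\sin(b-\theta)}{\sin(\delta+b)}\le0.$$
So the first case of (11) is valid if $-\theta^*\le\theta_1$ and $S(-\theta^*)\ge0$. The fourth case is its mirror image.

The condition $\mu\le\mu_\delta$ is equivalent to $\theta_1\le0$. In this case take $\theta^*=-\theta_1$. For $|\theta|\le\theta^*$ one has $2\Gamma(\delta\pm\theta)\ge\mu\Gamma(2\delta)$. This gives (12) there, and also $S(-\theta^*)\ge0$.

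Let $\mu>\mu_\delta$. Equality in both lines of (12) is equivalent to $\mu[e(\beta_+)+e(\beta_-)]=2z$, which the chord solves. At $\theta=0$, the vector $z$ is a positive multiple of $e(0)$ with $\mu\cos\delta<|z|<\mu$. Hence $0<\beta_+=-\beta_-<\delta$ there.

While all three angles lie in $[-\delta,\delta]$, the two equalities force $\beta_-<\theta<\beta_+$. Indeed, if $\beta_-\ge\theta$, the second equality gives $\theta=\beta_\pm=\delta$, which contradicts the first. The other inequality is symmetric. Thus $0<|z|<\mu$, the chord depends smoothly on $\theta$, and differentiation gives
$$\beta_+'=\frac{2\sin(\theta-\beta_-)}{\mu\sin(\beta_+-\beta_-)}>0,\qquad \beta_-'=\frac{2\sin(\beta_+-\theta)}{\mu\sin(\beta_+-\beta_-)}>0.$$
The chord therefore continues until $\beta_+=\delta$, at some $\theta^*\in(0,\delta)$. By symmetry $\beta_-(-\theta^*)=-\delta$. The equalities then give $\beta_+(-\theta^*)=b(-\theta^*)$ and $S(-\theta^*)=0$. ∎

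### B. Turning Cost

For $|\theta|\le\delta$, define
$$A(\theta)=\int_{-\delta}^{\theta}\big[\Gamma(\delta+s)-\mu\Gamma(\delta+\beta_-(s))\big]ds,\qquad B(\theta)=A(-\theta), \tag{13}$$
and $\ell(a,\theta)=(1-a)A(\theta)+aB(\theta)$. Let $a_\pm=a(\beta_\pm)$. Let $\rho_+$ equal $r-r_{\beta_+}$ for $a\ge a_+$ and zero otherwise. Let $\rho_-$ equal $r-r_{\beta_-}$ for $a\le a_-$ and zero otherwise. The turning cost is
$$\Lambda(a,\theta)=\ell(a,\theta)+\int_\theta^\delta\rho_+(a,s)\,ds+\int_{-\delta}^\theta\rho_-(a,s)\,ds. \tag{14}$$
It is extended continuously to real $\theta\in[-\pi-\delta,\pi+\delta]$ by setting $\Lambda_\theta=r$ for $\theta>\delta$ and $\Lambda_\theta=-r$ for $\theta<-\delta$.

**Lemma 3**. The function $\Lambda$ is nonnegative and convex in $a$. Both $\Lambda$ and $\Lambda_\theta$ are continuous, and $|\Lambda_\theta|\le r$. For $|\theta|\le\delta$:

- $\Lambda\ge\ell$, with equality on $[a_-,a_+]$;
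- $\Lambda_\theta=-r$ for $a\ge a_+$, and $\Lambda_\theta=r$ for $a\le a_-$.

Finally, $\Lambda(0,\theta)=\psi(|\theta+\delta|)$ and $\Lambda(1,\theta)=\psi(|\theta-\delta|)$.

*Proof*: Each $\rho_\pm$ is a nonnegative convex function cut off at one of its zeros. It is therefore convex, and it is jointly continuous. Also $A,B\ge0$, since $\beta_-(s)\le s$. Because $a_\pm$ are nondecreasing, both integrals in (14) vanish on $[a_-(\theta),a_+(\theta)]$.

By (13), $\ell_\theta=r_{\beta_-}$ at $a=0$ and $\ell_\theta=-r_{\beta_+}$ at $a=1$. The two slacks in (12) are $\ell_\theta+r_{\beta_+}$ at $a=0$ and $r_{\beta_-}-\ell_\theta$ at $a=1$. All these functions are affine in $a$, so
$$-r\le-r_{\beta_+}\le\ell_\theta\le r_{\beta_-}\le r.$$
Either $a_+=1$ or the first slack is zero, so $\ell_\theta=-r_{\beta_+}$ on $[a_+,1]$. Likewise $\ell_\theta=r_{\beta_-}$ on $[0,a_-]$.

The claims on the derivative now follow from $\Lambda_\theta=\ell_\theta-\rho_++\rho_-$. It is continuous across $\theta=\pm\delta$ because $a_-(\delta)=1$ and $a_+(-\delta)=0$. The end values follow by integrating from $\Lambda(0,-\delta)=\Lambda(1,\delta)=0$. ∎

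The candidate for $(1-\mu)V$ is
$$U(p,\theta)=\min_{a\in[0,1]}\,[D(a)+\Lambda(a,\theta)]. \tag{15}$$
A heading within $\delta$ of $\pi$ has two representatives in $[-\pi-\delta,\pi+\delta]$, and the one giving the smaller value is used. The end values of $\Lambda$ show that $U\le\min(d_1,d_2)+\pi$.

### C. Rearward Headings

The wind must also answer a vehicle that turns all the way around. For this purpose, the initial heading $\theta_0\in(-\pi,\pi]$ is required to satisfy
$$|\theta_0|\le\pi-\delta\qquad\text{or}\qquad\mu\sin^2\delta\le2\cos^2\delta. \tag{16}$$
This is no restriction if $\delta\le\pi/4$, as at a right or obtuse corner. It is also no restriction for parallel edges, where a reflection brings every heading into $[-\pi/2,\pi/2]$.

**Lemma 4**. Under (16), there is a continuous function $\tilde\Lambda$ on $[0,1]\times S^1$ that agrees with $\Lambda$ for $|\theta|\le\pi-\delta$. It is convex in $a$, is Lipschitz in $\theta$ with $|\tilde\Lambda_\theta|\le r$, and satisfies $\min_a[D(a)+\tilde\Lambda(a,\theta_0)]\ge U(p,\theta_0)$.

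*Proof*: Only the arc $\pi-\delta\le\theta\le\pi+\delta$ needs to be filled. One choice is
$$\Lambda(a,\pi-\theta)+(\pi-2\delta)(1-\mu+\mu|\lambda_a|)-2(2a-1)\cos\delta\sin\theta. \tag{17}$$
This is convex in $a$. Integrating $r$ over $[\delta,\pi-\delta]$ and $[-\pi+\delta,-\delta]$ shows that it matches $\Lambda$ at both ends. Its derivative in $\theta$ has size at most $r(a,\pi-\theta)+2\cos\delta\,|\cos\theta|=r(a,\theta)$. This settles the first alternative of (16).

Under the second alternative, use instead the convex envelope of $\min\{\Lambda(\cdot,\theta),\Lambda(\cdot,\theta-2\pi)\}$. Integrating the derivative bound for (17) gives $\Lambda(a,\pi-\delta)\le\Lambda(a,-\pi-\delta)$, and the mirror inequality also holds. So the envelope matches at both ends.

At $a$, the envelope is the minimum of $\omega\Lambda(a',\theta)+(1-\omega)\Lambda(a'',\theta-2\pi)$ over convex combinations $a=\omega a'+(1-\omega)a''$. It therefore suffices to show that $|\omega r(a')-(1-\omega)r(a'')|\le r(a)$ on the arc. Now
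$$r(a)=\omega r(a')+(1-\omega)r(a'')-\mu J,\qquad J=\omega|\lambda_{a'}|+(1-\omega)|\lambda_{a''}|-|\lambda_a|.$$
Projecting $\lambda_a$ on the direction of $\lambda_{a''}$ gives $J\le\omega|\lambda_{a'}|\Gamma(2\delta)$. On the arc, $r(a')\ge|\lambda_{a'}|\Gamma(\pi-2\delta)$. The second alternative says that $\mu\Gamma(2\delta)\le2\Gamma(\pi-2\delta)$, so $\mu J\le2\omega r(a')$. In the same way $\mu J\le2(1-\omega)r(a'')$. These two bounds give the required inequality. ∎

## IV. POLYGON ESCAPE

Let $d=\min(d_1,d_2)$. A state has *clearance* $M>\pi$ if $d\ge M$ and $d_j\ge d+M$ for every other edge $j$. The feedback law is given in Algorithm 1. For headings between the two normals, the rule of [1] compares $d_1+\psi(\delta+\theta)$ with $d_2+\psi(\delta-\theta)$. The new law replaces these two turning costs by $A$ and $B$.

**Algorithm 1:** Escape Between Two Edges

```
1  Tabulate A and B from (11) and (13)
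2  Choose the representative of θ that is used in (15)
3  at each sample time
4     if θ > δ                          u ← −1
5     else if θ < −δ                    u ← +1
6     else if d₁ + A(θ) ≥ d₂ + B(θ)     u ← +1
7     else                              u ← −1
8  until the vehicle has escaped
```

As $\Delta\to0$, switching about $\theta=\pm\delta$ becomes straight travel along a normal.

**Theorem 2**. At every state of a convex polygon, Algorithm 1 guarantees escape by time $U/(1-\mu)+o(1)$ as $\Delta\to0$. If the state has clearance $M$ and satisfies (16), then
$$U-E(M)\le(1-\mu)V\le U,\qquad E(M)=\pi\exp\!\Big(-\frac{(1-\mu)(M-\pi)}{2\pi}\Big). \tag{18}$$

*Proof*: Consider first the vehicle. If line 6 applies, then $D+\ell$ is nonincreasing in $a$. By Lemma 3, $D+\Lambda$ then has a minimizer $a\ge a_+$. If line 7 applies, it has a minimizer $a\le a_-$. So in all four cases some minimizer satisfies $u\Lambda_\theta=-r$.

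Hold this weight fixed for one step. By (8) and the uniform continuity of $\Lambda_\theta$, the quantity $D+\Lambda$ falls by at least $(1-\mu)\Delta-o(\Delta)$, uniformly in the state and the wind. Hence so does its minimum over $a$. That minimum is at least $\min(d_1,d_2)$, which proves the guarantee.

For the wind, a slightly more general bound is proved for later use. Let $\tilde\Lambda$ be continuous on $[0,1]\times S^1$, convex in $a$, and Lipschitz in $\theta$ with $|\tilde\Lambda_\theta|\le r-m(\theta)$ for a continuous function $m$. Suppose its values at $a=0$ and $a=1$ are at most $\psi(\alpha_1)$ and $\psi(\alpha_2)$, where $\alpha_j\in[0,\pi]$ is the angle between the heading and $n_j$. Lemma 4 provides such a function with $m=0$.

Since $\psi\le\pi$ and $\psi\le\pi\Gamma$ on $[0,\pi]$, convexity gives
$$\tilde\Lambda\le\pi,\qquad \tilde\Lambda\le\pi\,(1-\lambda_a\cdot e(\theta))\le\frac{\pi r}{1-\mu}. \tag{19}$$
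Put $t_0=(M-\pi)/2$ and $f(t)=1-\exp(-(1-\mu)(t_0-t)/\pi)$. By (19), $\dot f\tilde\Lambda\ge-(1-f)r$. Along every control on $[0,t_0]$, therefore,
$$r+\frac{d}{dt}(f\tilde\Lambda)\ge f\,\big(r-|u|(r-m)\big)\ge f|u|m.$$

Consider
$$Z(t)=(1-\mu)t+\min_a\,[D(a)+f(t)\tilde\Lambda(a,\theta)].$$
By (3) and the last inequality, the auxiliary wind can make the increment of $Z$ on each step at least $\int f|u|m\,dt$. Also $Z(0)\ge\min_a[D+\tilde\Lambda]-E(M)$, while $Z(t_0)=(1-\mu)t_0+\min(d_1,d_2)$.

The vehicle moves less than $M-\pi$ before time $t_0$. It is thus still inside $K$, and every other edge is at distance at least $d+\pi$, with $d$ the initial distance. From then on the wind plays $w=-\mu e(\theta)$, which reduces the ground speed to $1-\mu$. By Lemma 1, up to an arbitrarily small error,
$$(1-\mu)t_f\ge\min\Big\{d+\pi,\ \min_a[D(a)+\tilde\Lambda(a,\theta_0)]-E(M)+\int_0^{t_0}f|u|m\,dt\Big\}. \tag{20}$$
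Taking $m=0$ and using $U\le d+\pi$ gives (18). ∎

*Remark*. The switching surface $d_1+A=d_2+B$ has different types. Where $(\beta_-,\beta_+)=(-\delta,\delta)$, it is a dispersal surface, as in [1]. Where exactly one of $\beta_\pm$ is interior, the vehicle may follow it or leave it, as on Isaacs' equivocal surfaces [6]. Where both are interior, the wind can hold the state on it whatever the vehicle does.

The *edge-by-edge rule* turns toward, or travels along, the normal of the edge with the least $d_j+\psi(\alpha_j)$. For $d_j\ge1$ this quantity is the time to edge $j$ found in [1].

**Corollary 1**. Fix $\mu\in(0,1)$ and a convex polygon. Every sufficiently enlarged copy has an open set of states from which the edge-by-edge rule is not optimal, even if it is rerun continuously.

*Proof*: Take two adjacent edges. Enlarging the polygon gives arbitrarily large clearance near part of their bisector. Let $-\delta<\theta<-\theta^*$. Then $A=\psi(\delta+\theta)$, $B<\psi(\delta-\theta)$, and $a_+>0$. Fix $d_1-d_2$ so that
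$$d_2+B<d_1+A<d_2+\psi(\delta-\theta).$$

The rule selects edge 1. Under the constant wind $-\mu n_1$, the score of this edge falls at rate exactly $1-\mu$. During the turn, the score of edge 2 has derivative
$$-(1-\mu)+2\Gamma(\delta-\theta)-\mu\Gamma(2\delta)\ge-(1-\mu),$$
by (12). After the turn, no score falls faster than $1-\mu$. For large clearance the rule therefore keeps edge 1 and exits through it at time $(d_1+A)/(1-\mu)$.

Taking $a=a_+$ in (15) gives $U\le d_1+A-a_+(d_1+A-d_2-B)<d_1+A$. By Theorem 2 the rule is not optimal. ∎

## V. TURN REVERSALS

A control has *at most $k$ reversals* if time can be divided into at most $k+1$ intervals, on each of which $u\ge0$ or $u\le0$ almost everywhere. Let $V_k\ge V$ be the value (2) with $u$ restricted to such controls. If $V_k>V$, then no sampled feedback limited to $k$ reversals can guarantee a time arbitrarily close to $V$. Without wind, $V_0=V$ by [1].

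### A. Focal Surfaces

Let $P(\tau,\theta)\in\mathbb R^2$ and $\beta_\pm(\tau,\theta)$ be smooth near $(\tau_0,\theta_0)$, where $\tau$ represents time-to-go. Write $e_\pm=e(\beta_\pm)$ and $\partial_\pm=-\partial_\tau\pm\partial_\theta$. The surface $p=P(\tau,\theta)$ is called *focal* here if
$$\partial_\pm P=e(\theta)-\mu e_\pm,\qquad e_+\ne e_-,\qquad e_\pm\cdot P_\tau<0,\qquad \partial_\pm\beta_\pm\ne0. \tag{21}$$
Put $\bar e=\frac{1+u}2e_++\frac{1-u}2e_-$. The wind $w=-\mu\bar e$ keeps $p=P(\tau_0-t,\theta)$ for every control. Against a bounded number of reversals, the wind can do strictly better.

**Lemma 5**. Let the vehicle start at the point $P(\tau_0,\theta_0)$ of a focal surface, with heading $\theta_0$. For every $k$ and every sufficiently small $t_1>0$, there are $\gamma>0$ and a wind strategy with the following property. Every control with at most $k$ reversals gives $p(t_1)=P(\tau,\theta(t_1))$, where $\tau_0-t_1+\gamma\le\tau\le\tau_0$.

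*Proof*: Fix a unit vector $N$ perpendicular to $P_\tau(\tau_0,\theta_0)$. Put $\kappa=-(\bar e\cdot N)/(\bar e\cdot P_\tau)$, and let $\kappa_\sigma(\tau,\theta)$ be its value at $u=\sigma\in\{-1,1\}$. By (21), $\partial_\sigma P_\tau=-\mu\,\partial_\tau e_\sigma$ is perpendicular to $e_\sigma$. Hence
$$\partial_\sigma\kappa_\sigma=-\frac{\det(P_\tau,N)}{(e_\sigma\cdot P_\tau)^2}\,\partial_\sigma\beta_\sigma\ne0.$$
Take $t_1$ so small that this and (21) hold uniformly on a neighborhood of all the states reached.

First a single maneuver is defined, on a time interval $I$, with a sign $\sigma$ and a small size $\varepsilon$. Let $Y(t)$ be $\pm\varepsilon$ times a fixed smooth function that is positive inside $I$ and zero at its ends. The sign is chosen so that $Y\,\partial_\sigma\kappa_\sigma\le0$. The wind enforces
$$p=P(\tau,\theta)+YN,\qquad \dot\tau=-1+g,\qquad g=\kappa\dot Y+\eta,\qquad \eta=C_1\varepsilon(1-u^2)-C_2\varepsilon^2 .$$
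This requires $w=-\mu\bar e+\zeta+\eta P_\tau$, where $\zeta=\dot Y(\kappa P_\tau+N)$ is $O(\varepsilon)$ and perpendicular to $\bar e$. Thus
$$|w|^2=\mu^2-\tfrac14\mu^2(1-u^2)|e_+-e_-|^2+|\zeta|^2+\eta Q,$$
with $Q=-2\mu\,\bar e\cdot P_\tau+O(\varepsilon)$. For small $\varepsilon$, $Q$ lies between two fixed positive constants. Choose $C_2$ so that its term absorbs $|\zeta|^2$. Then, for any fixed $C_1$, one has $|w|\le\mu$ for all $u$ once $\varepsilon$ is small.

The maneuver starts and ends on the surface, and its gain in time is $\int_Ig\,dt$. For every control this is at least $-C_3\varepsilon$, for a constant $C_3$.

Suppose now that $\sigma u\ge0$ on $I$, so that $|u-\sigma|\le1-u^2$. Then
$$\kappa=\kappa_\sigma+O(1-u^2),\qquad \dot\kappa_\sigma=\partial_\sigma\kappa_\sigma+O(1-u^2)+O(|g|).$$
Integration by parts gives
$$\int_I\kappa\dot Y\,dt\ge-\int_IY\,\partial_\sigma\kappa_\sigma\,dt-C_4\,\varepsilon\int_I(1-u^2)\,dt-O(\varepsilon^2),$$
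where $C_4$ does not depend on $C_1$. With $C_1=C_4$, the gain is at least $c_1\varepsilon$ for some $c_1>0$.

Finally, divide $[0,t_1]$ into $2k+2$ equal intervals. On interval $j$, perform the maneuver with $\sigma=(-1)^j$ and size $\varepsilon_j=\varepsilon(1+2C_3/c_1)^j$. After the first interval on which $\sigma u\ge0$ throughout, play $-\mu\bar e$. Such an interval exists, because one of the $k+1$ consecutive pairs of intervals has no reversal in its interior. All earlier losses sum to at most $c_1\varepsilon_j/2$. For small enough $\varepsilon$, the net gain is therefore at least $\gamma=c_1\varepsilon/2$, and $|g|<1$ gives $\tau\le\tau_0$. ∎

### B. Between Two Edges

A vehicle with no turn constraint would escape in time $d/(1-\mu)$. The excess over this time is called the *turning delay*.

**Theorem 3**. Consider two edges of a convex polygon, as in Section III.

1) If $\mu\le\mu_\delta$, then $(1-\mu)V_1\le U$. At states with clearance $M$ that satisfy (16), one reversal is thus optimal to within $E(M)/(1-\mu)$.
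2) Let $\mu>\mu_\delta$ and $|\theta|<\theta^*$. For every $k$ there is $\gamma>0$ such that $V_k\ge V+\gamma$ at all states with this heading, with $d_1+A=d_2+B$, and with sufficiently large clearance.
3) Let $\delta<\pi/2$, $\theta=0$, and $d_1=d_2=d$. There are constants $C_\delta,c_\delta>0$ such that
$$\lim_{M\to\infty}\Big(V-\frac d{1-\mu}\Big)\sim\frac{C_\delta}{\sqrt{1-\mu}}\quad\text{as }\mu\to1,$$
whereas, for all $\mu$ and $k$,
$$\liminf_{M\to\infty}\Big(V_k-\frac d{1-\mu}\Big)\ge\frac{c_\delta}{(k+1)(1-\mu)}.$$

*Proof*: 1) Run Algorithm 1, with extra samples when $\theta=\pm\theta^*$. As soon as the minimizer used in the proof of Theorem 2 is $0$ or $1$, turn to that edge's normal and drive straight. By (8) and the end values of $\Lambda$, this preserves the guarantee.

For $\theta<-\theta^*$, a right turn is chosen only with the minimizer $0$. For $\theta>\theta^*$, a left turn is chosen only with the minimizer $1$. For $|\theta|\le\theta^*$, the minimizer is always $0$ or $1$. So the vehicle turns one way until it commits, and it reverses at most once.

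2) Define $P(\tau,\theta)$ by $d_1+A(\theta)=d_2+B(\theta)=(1-\mu)\tau$. Then
$$P_\tau=-\frac{1-\mu}{\cos\delta}\,e(0),\qquad n_1\cdot P_\theta=A',\qquad n_2\cdot P_\theta=B'.$$
Both lines of (12) are equalities, so $\ell_\theta=-r_{\beta_+}=r_{\beta_-}$. At $a=0$ and $a=1$, these are the components along $n_1$ and $n_2$ of the first condition in (21). Lemma 2 gives the other conditions.

On this surface $U=(1-\mu)\tau$. Apply Lemma 5, whose gain $\gamma_0$ does not depend on $\tau_0$ because $P$ is affine in $\tau$. Then apply Theorem 2 at the state reached. This yields
$$V_k\ge\tau_0+\gamma_0-\frac{E(M-4t_1)}{1-\mu},\qquad V\le\tau_0.$$
Take $\gamma=\gamma_0/2$ and $M$ large.

3) Here $U=d+A(0)$, so by Theorem 2 the turning delay tends to $A(0)/(1-\mu)$. For $\mu>\mu_\delta$ and $|\theta|<\theta^*$, part 2 gives
$$A'=\tfrac\mu2\,n_1\cdot(e_--e_+)=\sqrt{\mu^2-|z|^2}\,\sin(\delta+\arg z).$$
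As $\mu\to1$, uniformly in $\theta$, one has $\arg z\to\theta$ and
$$\mu^2-|z|^2=2(1-\mu)\Big(\frac{\cos\theta}{\cos\delta}-1\Big)+O\big((1-\mu)^2\big).$$
Hence $\beta_+-\beta_-$, and with it $\delta-\theta^*$, is $O(\sqrt{1-\mu})$. The interval $[-\delta,-\theta^*]$ therefore contributes $O((1-\mu)^{3/2})$ to $A(0)$, and
$$A(0)\sim C_\delta\sqrt{1-\mu},\qquad C_\delta=\int_0^\delta\sin(\delta-\theta)\sqrt{2\Big(\frac{\cos\theta}{\cos\delta}-1\Big)}\,d\theta. \tag{22}$$

Against $k$ reversals, the wind uses the turning cost $\Lambda^\nu$ that belongs to another speed ratio $\nu$. Let $\tilde\Lambda(a,\theta)=\Lambda^\nu(a,\bar\theta)$, where $\bar\theta$ is $\arcsin(\sin\theta)$ clipped to $[-\delta,\delta]$. The map $\theta\mapsto\bar\theta$ is 1-Lipschitz and fixes $\pm\delta$, so the end values of $\tilde\Lambda$ are as required in (20). The rate (7) for the ratio $\nu$ is at most $r+1-\nu$. Thus (20) applies with
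$$m(\theta)=2\cos\delta\,(-\cos\theta)^+-(1-\nu).$$

If $2\pi(1-\nu)\le4\cos\delta$, the integral of $m$ over a full circle is nonnegative. On an interval without reversals, every partial integral of $|u|m$ is then at least $-2\pi(1-\nu)$. Since $f$ is nonincreasing with values in $[0,1]$, the same bound holds for the integral of $f|u|m$. Therefore
$$(1-\mu)V_k\ge d+A^\nu(0)-2\pi(k+1)(1-\nu)-E(M).$$
Choose $\sqrt{1-\nu}=\varepsilon/(k+1)$, with $\varepsilon$ small and depending only on $\delta$. By (22), the two middle terms total at least $(C_\delta\varepsilon/2-2\pi\varepsilon^2)/(k+1)$. This has the form $c_\delta/(k+1)$ with $c_\delta>0$. ∎

*Remark*. At the states of part 3, a strategy must be prepared to make at least on the order of $(1-\mu)^{-1/2}$ reversals in order to come within a constant factor of the optimal turning delay.

### C. At a Vertex

No clearance is needed for the last result, so it holds in polygons of any size.

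**Theorem 4**. Let the vehicle start on the bisector of any vertex of a convex polygon, heading at the vertex from distance $\xi_0$. If $\xi_0$ is sufficiently small, depending on $\mu$ and the polygon, then the following hold.

1) If $\mu\le1/2$, then $V=V_0=T$, where $T$ is the small positive root of
$$\xi_0=\sin T-\sqrt{\mu^2T^2-\Gamma(T)^2}. \tag{23}$$
2) If $\mu>1/2$, then $V_k>V$ for every $k$, and
$$V=T:=\int_0^{\xi_0}\frac{d\xi}{1-\sqrt{\mu^2-\xi^2}}. \tag{24}$$

*Proof*: Put the vertex at the origin, so that its edges have normals $e(\pm\delta)$ and $\theta(0)=0$. Let $(X,Y)$ be the position of the vertex ahead of and to the left of the vehicle. With $(w_1,w_2)$ the wind in the same frame,
$$\dot X=-1-w_1+uY,\qquad \dot Y=-w_2-uX.$$
Write $\tau=T-t$ and $\Gamma=\Gamma(\tau)$.

1) Under $u\equiv1$, the final position is $p(T)=q+\int_0^Tw\,dt$, where $q=(\sin T-\xi_0,\Gamma(T))$. By (23), $|q|=\mu T$, so $q\cdot p(T)\ge0$. For small $T$ the direction of $q$ lies between the two normals. Hence $p(T)\notin K$, and $V_0\le T$.

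For the converse, the wind plays
$$w_1=\frac{X-\sin\tau}{\tau},\qquad w_2=\frac{Y+\sigma\Gamma}{\tau},$$
where $\sigma=\operatorname{sign}Y$, with $\sigma\in[-1,1]$ at $Y=0$. The closed loop is affine apart from a monotone friction term. It therefore has a unique forward Filippov solution on $[0,T)$ [19], and defines a nonanticipative strategy.

Let $x=w_1$ and $y=(|Y|+\Gamma)/\tau\ge|w_2|$. Then $\tau\dot x=uY-\Gamma$. Also $\tau\dot y=-\sigma uX-\sin\tau$ where $Y\ne0$, and $\tau\dot y=y-\sin\tau$ almost everywhere on $\{Y=0\}$. Consequently
$$\frac{\tau^2}{2}\frac{d}{dt}(x^2+y^2)=\begin{cases}-(1+\sigma u)(X\Gamma+|Y|\sin\tau),&Y\ne0,\\ -\Gamma\,(X-\Gamma/\tau),&Y=0.\end{cases}$$
Both expressions are nonpositive if $X>\Gamma/\tau$. Whenever $x^2+y^2\le1/4$, and for small $T$,
$$X\ge\sin\tau-\sqrt{\tau^2/4-\Gamma^2}=\frac\tau2+\frac{\tau^3}{12}+O(\tau^5)>\frac\tau2\ge\frac\Gamma\tau .$$
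Thus $x^2+y^2$ never exceeds its initial value $\mu^2$, and the wind is admissible.

Furthermore $\dot y\le X/\tau\le3/2$ and $y(0)\le T/2$. Hence $|Y|\le2T\tau\le4TX$. For $t<T$ the vertex is therefore at a positive distance $O(T)$, in a direction within $5T$ of the bisector. For small $T$ this implies $p\in K$, so $V\ge T$.

2) Let $\xi(\tau)$ solve $\xi'=1-\sqrt{\mu^2-\xi^2}$ with $\xi(0)=0$, so that $\xi(T)=\xi_0$. Put $\beta(\tau)=\arcsin(\xi/\mu)$. For small $T$,
$$\omega:=1-\beta'=2-\frac1{\mu\cos\beta}>0.$$
The surface $P=-\xi(\tau)e(\theta)$ satisfies (21) for $0<\tau\le T$, with $\beta_\pm=\theta\pm\beta$ and $\partial_\pm\beta_\pm=\pm\omega$. It lies in $K$ for all headings of size $O(T)$. Holding the state on it gives $V\ge T$. Applying Lemma 5 first gives $V_k>T$ for every $k$.

It remains to show that $V\le T$. For $\sigma=\pm1$, let
$$F_\sigma=-p\cdot e(\theta+\sigma\beta)-\xi\cos\beta=(X-\xi)\cos\beta+\sigma Y\sin\beta.$$
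Under $u=\sigma$, the angle $\theta+\sigma\beta$ changes at rate $\sigma\omega$. Using $|w|\le\mu$, $\xi=\mu\sin\beta$, and $\xi'=1-\mu\cos\beta$, one finds
$$\dot F_\sigma\le\omega\,[\sigma Y\cos\beta-(X-\xi)\sin\beta]=\omega\Big(\frac{\sigma Y}{\cos\beta}-F_\sigma\tan\beta\Big).$$

At each sample choose $u=\sigma$ with $\sigma Y\le0$, so that $F_\sigma=F:=\min(F_1,F_{-1})$ at that instant. During the step $\sigma Y\le O(\Delta)$, so the positive part of $F$ grows by $O(\Delta^2)$. Initially $F=0$, and at time $T$ one has $F=X$. Thus $X(T)\le O(\Delta)$.

Since $|\theta|\le T<\delta$, the vehicle is outside $K$ as soon as $X\le0$. Driving straight gives $\dot X\le-(1-\mu)$, so it escapes by time $T+O(\Delta)$. ∎

## VI. CONCLUSION

The escape of a Dubins car from a convex polygon was posed as a game against a bounded wind. Its value was characterized for all bounded convex regions. Where only two distant edges compete, and under (16), an explicit value and feedback law were shown to be optimal up to an exponentially small error.

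Neither principle of the windless solution carries over in general. The minimum over edges becomes a minimum over mixtures of edges. For $\mu>1/2$, every convex polygon has states from which no bounded number of turn reversals is optimal.

Explicit solutions remain to be found where three edges compete, at general states near the boundary, and for the headings excluded by (16). It is also open whether, for $\mu\le1/2$, a bounded number of reversals suffices at every state of a given polygon.

## REFERENCES

[1] I. E. Weintraub, A. Von Moll, D. Casbeer, S. G. Manyam, M. Pachter, and C. Taylor, "Min-time escape of a Dubins car from a polygon," in *American Control Conference*, 2025, pp. 382–388.

[2] L. E. Dubins, "On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents," *American Journal of Mathematics*, vol. 79, no. 3, pp. 497–516, 1957.

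[3] T. L. Molloy and I. Shames, "Minimum-time escape from a circular region for a Dubins car," *IFAC-PapersOnLine*, vol. 56, no. 1, pp. 43–48, 2023.

[4] T. G. McGee and J. K. Hedrick, "Optimal path planning with a kinematic airplane model," *Journal of Guidance, Control, and Dynamics*, vol. 30, no. 2, pp. 629–633, 2007.

[5] E. Bakolas and P. Tsiotras, "Optimal synthesis of the Zermelo–Markov–Dubins problem in a constant drift field," *Journal of Optimization Theory and Applications*, vol. 156, no. 2, pp. 469–492, 2013.

[6] R. Isaacs, *Differential Games*. Wiley, 1965.

[7] A. W. Merz, "The homicidal chauffeur," *AIAA Journal*, vol. 12, no. 3, pp. 259–260, 1974.

[8] J. Lewin and J. V. Breakwell, "The surveillance-evasion game of degree," *Journal of Optimization Theory and Applications*, vol. 16, pp. 339–353, 1975.

[9] U. Ruiz, "Minimum-time escape from the conic field of view of a Reeds-Shepp pursuer: Classification and game value for a slower or equally fast evader," arXiv:2610.27629, 2026.

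[10] P. Braun, T. L. Molloy, and I. Shames, "Prying pedestrian surveillance-evasion: Minimum-time evasion from an agile pursuer," arXiv:2411.19376, 2024.

[11] P. Braun, D. Coutinho, T. L. Molloy, and I. Shames, "Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers," arXiv:2607.21087, 2026.

[12] A. Festa and R. B. Vinter, "Decomposition of differential games with multiple targets," *Journal of Optimization Theory and Applications*, vol. 169, no. 3, pp. 848–875, 2016.

[13] E. Hopf, "Generalized solutions of non-linear equations of first order," *Journal of Mathematics and Mechanics*, vol. 14, pp. 951–973, 1965.

[14] L. S. Pontryagin, "Linear differential games, II," *Soviet Mathematics Doklady*, vol. 8, pp. 910–912, 1967.

[15] P. Cardaliaguet, "A double obstacle problem arising in differential game theory," *Journal of Mathematical Analysis and Applications*, vol. 360, pp. 95–107, 2009.

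[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] R. J. Elliott and N. J. Kalton, *The Existence of Value in Differential Games*. Memoirs of the American Mathematical Society, no. 126, 1972.

[18] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.

[19] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
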